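# Max-Ordering Flows with Few Objectives and Even Data in Time Sublinear in the Number of Ranked Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the max-ordering (MO) network flow problem, the largest of $Q$ linear objectives is minimized over the integer flows of a network. The ranking approach lists flows by a weighted sum of the objectives until this sum reaches the optimal MO value. Let $K^*$ be the number of flows whose weighted sum does not exceed that value, for the most favourable weights.

For fixed $Q$ and networks with even supplies and capacities, we solve the problem deterministically in time $(K^*)^{1-\varepsilon}$ times a polynomial in the input length, where $\varepsilon>0$ is an absolute constant. The algorithm is not told the weights. If the capacities are at most 2, the exponent is $0.64$. For variable $Q$ and $r$ odd supplies and capacities, a factor $2^{O(Q+r)}$ appears. Under the Strong Exponential Time Hypothesis, the exponential dependence on $Q$ cannot be avoided.

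## 1 Introduction

A standard way of closing a duality gap is to enumerate the solutions inside it. Drezner and Nof (1984) did this for min-max assignments. Hamacher and Hüsselmann (1993) turned the idea into a general *ranking approach* for max-ordering problems and extended it to network flows. Later work reduced the time per ranked flow (Hamacher (1995), Könen et al. (2022); see also Eppstein (2014)), but every flow in the gap is still visited. We show that, for few objectives and even data, a polynomially smaller amount of work suffices on every instance.

Let $G=(V,E)$ be a directed graph with integer supplies $b$ and finite integer capacities $l\le u$. We write $\partial x$ for the vector of net outflows of $x$, and assume that

$$X=\{x\in\mathbb Z^E:\ \partial x=b,\ l\le x\le u\}$$

is not empty. Given linear objectives $f^1,\dots,f^Q$ with arbitrary integer coefficients, the **MO network flow (MONF)** problem is

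$$g^*=\min_{x\in X}g(x),\qquad g(x)=\max_{q=1,\dots,Q}f^q(x). \tag{1.1}$$

The ranking approach chooses $\lambda\ge0$ with $\sum_q\lambda_q=1$. It lists the flows in order of $h_\lambda=\sum_q\lambda_qf^q$ until $h_\lambda$ reaches the best value of $g$ found so far. Put

$$K(\lambda)=|\{x\in X: h_\lambda(x)\le g^*\}|,\qquad K^*=\min_\lambda K(\lambda). \tag{1.2}$$

Apart from flows with $h_\lambda(x)=g^*$, whose fate depends on tie-breaking, all $K(\lambda)$ flows are listed. Hamacher and Hüsselmann point out that a poor $\lambda$ can make the method inefficient. Thus $K^*$ measures the ranking approach at its best.

Let $|I|$ be the binary input length, and let $r$ be the number of odd values among the $b_i$, $l_e$ and $u_e$. The network is **even** if $r=0$. Half-integral flows in any network with integer data are, after scaling, the integer flows of an even network.

**Theorem 1.1:** *MONF can be solved deterministically in time*

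$$2^{O(Q+r)}\,(K^*)^{1-\varepsilon}\,|I|^{O(1)},\qquad \varepsilon=10^{-4}.$$

*The algorithm is given neither $\lambda$ nor $K^*$ nor $g^*$.*

Bounded capacities give much better exponents. Let $\tau_2=\log3/\log4$. For even $U\ge4$ and $\mu=U/2+1$, let $\tau_U$ be the solution of $\mu^{-2\tau}+(1-1/\mu)^\tau=1$.

**Theorem 1.2:** *Fix an even $U\ge2$. If $u_e-l_e\le U$ for all arcs, the exponent $1-\varepsilon$ can be replaced by any constant greater than $1/(2\tau_U)$. For $U=2,10,100$ one may take $0.64$, $0.81$, $0.88$, respectively.*

**Example 1.3:** For $p$ disjoint directed cycles of capacity 2 we have $X\cong\{0,1,2\}^p=A+A$ with $A=\{0,1\}^p$. For fixed $Q$, the set $A+A$ can be searched in time almost linear in $|A|=|X|^{0.63\ldots}$.

A general network has no independent parts, but its flows can still be cut into halves. There are two difficulties. The flows in a duality gap do not form a sumset, and for large capacities the halves can be almost as numerous as the flows. Sections 4 and 5 deal with these in turn.

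Searching sums of two lists goes back to Horowitz and Sahni (1974), whose bound for subset sum was recently improved (OpenAI (2026)). Impagliazzo et al. (2014) combine the method with dominance searching, and Jansen and Rohwedder (2023) halve the right-hand side of an integer program. These bounds depend on the number of variables or on the size of the coefficients. We know of no earlier bound for general flow networks which is sublinear in the number of flows inside the gap.

The results have three limitations. For assignment problems $r$ is large, and a sublinear bound without the factor $2^{O(r)}$ remains open. The constants in Theorem 1.1 make it a theoretical result. Finally, we solve (1.1), but we do not compute the $K$-th best flow.

Section 2 shows that the dependence on $Q$ is necessary. Section 3 reduces MONF, including the choice of $\lambda$, to a covering problem. Sections 4 and 5 solve this problem for bounded and for arbitrary capacities. Logarithms are to base 2.

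## 2 Complexity of MO Flows in Even Networks

By the sparsification lemma of Impagliazzo et al. (2001), the Strong Exponential Time Hypothesis (SETH) implies the following. For each $\alpha>0$ there is a $C$ such that satisfiability of CNF formulas with $\nu$ variables and at most $C\nu$ clauses cannot be decided in time $O(2^{(1-\alpha)\nu})$.

**Theorem 2.1:** *Consider networks with supplies $\pm2$ and capacities $l=0$, $u=2$.*

*a) MONF is NP-hard for $Q=2$.*

*b) Under SETH, there is no $\varepsilon>0$ for which MONF can be solved in time $2^{o(Q)}(K^*)^{1-\varepsilon}|I|^{O(1)}$.*

**Proof:** Divide $\nu$ Boolean variables into groups of $p$ and pair the groups, padding $\nu$ to a multiple of $2p$. Each pair gets two nodes with supplies $2$ and $-2$. They are joined by one arc for each truth assignment of either group. Then $K^*\le|X|\le2^{\nu(1+1/p)}$.

Let $D_j(x)\in\{0,\pm2\}$, $j=1,2,\dots$, be the difference between the total flows on the two groups of pair $j$. The flows with all $D_j=0$ correspond to the truth assignments. Let $x(E_0)$ be the total flow on the first group. It equals 1 for these flows.

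a) Take $p=1$ and a subset sum instance $(a_1,\dots,a_\nu;t)$. Let $x_i$ be the flow on the arc that makes variable $i$ true. Use the objectives

$$\pm\Big(\sum_i a_ix_i-t\,x(E_0)+\sum_jP^jD_j(x)\Big),\qquad P=2\sum_i|a_i|+2|t|+3.$$

They vanish only if all $D_j$ do. Hence $g^*=0$ iff the instance is solvable.

b) Use the objectives $\pm D_j$. For each clause add the objective $x(E_0)$ minus the total flow on arcs whose partial assignment satisfies the clause. Then $g^*\le0$ iff the formula is satisfiable, and $Q=O(\nu)$. Choose $p$ with $(1+1/p)(1-\varepsilon)\le1-\varepsilon/2$. The assumed algorithm then contradicts SETH for $\alpha=\varepsilon/3$. □

## 3 Covers and the Choice of $\lambda$

We first remove the capacities. Replace each arc $e=(i,j)$ by a new node of supply $l_e-u_e$ and two arcs entering it from $i$ and $j$. These carry $x_e-l_e$ and $u_e-x_e$. After adjusting the old supplies we have a network with $n$ nodes and $m$ arcs in which

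$$X=\{x\in\mathbb Z_{\ge0}^m:\partial x=b\},\qquad f(x)=(f^1(x),\dots,f^Q(x))=f_0+Wx.$$

At most $2r$ supplies are odd. Every arc leads from an old node to a new one, so

$$X_\beta=\{a\in\mathbb Z^m_{\ge0}:\partial a=\beta\}$$

is finite for each $\beta$. Put $X(c,T)=\{x\in X:cx\le T\}$. We use the following notions.

- A **block** is a pair $(A,B)$ of finite sets of integer vectors with $A+B\subseteq X$.
- A **cover** of a set of flows is a family of blocks whose sumsets together contain it.
- A block is **$K$-rich** if $A+B\subseteq X(c',T')$ implies $|X(c',T')|>K$, for all real $c',T'$.
- An **obstruction** for $(c,T,K)$ is a block of nonempty sets with $A+B\subseteq X(c,T)$ such that $(A',B')$ is $K$-rich whenever $A'\subseteq A$, $B'\subseteq B$, $|A'|\ge2^{-Q}|A|$ and $|B'|\ge2^{-Q}|B|$.

A **covering procedure** receives $(c,T,K)$ and returns either a cover of $X(c,T)$ or an obstruction. It writes all sets down explicitly, with vectors of polynomial length. Below, "poly" is a polynomial in $|I|$, $\log K$ and the encoding length of $(c,T)$.

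A cover is searched by the following known result, applied to the points $f_0+Wa$, $a\in A$, and $t\mathbf 1-Wa'$, $a'\in B$.

**Lemma 3.1** (Chan (2008)): *Fix $\alpha>0$. Given two sets with $N$ points of $\mathbb R^Q$ in total, one can find a point of the first which is componentwise at most a point of the second, or decide that there is none, in $2^{O(Q)}N^{1+\alpha}$ operations.*

An obstruction will tell us how to change $\lambda$. For this we use the median pairing construction of Tverberg partitions (see Mulzer and Werner (2013)).

**Lemma 3.2:** *Given a list of $N$ rational points in $\mathbb R^Q$ of polynomial length, one can compute in time $2^{O(Q)}N\,\mathrm{poly}$ a point $p$ of their convex hull such that each closed halfspace containing $p$ contains at least $2^{-Q}N$ members of the list.*

**Proof:** Take each point $2^Q$ times. In round $q=1,\dots,Q$, choose a median of the $q$-th coordinates and pair the lower half of the points with the upper half. Replace each pair by a point of its segment whose $q$-th coordinate is that median. A round multiplies encoding lengths by at most a constant.

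In the end $N$ copies of one point $p$ remain. They lie in the convex hulls of $N$ disjoint groups of initial copies, and a halfspace containing $p$ meets every group. □

The next algorithm tests whether $g^*\le t$. It uses the central-cut ellipsoid method (Grötschel et al. (1988), Section 3.2).

**Test Algorithm**

- **Input:** integers $t$ and $K$
- **Output:** a flow with $g(x)\le t$, or "no", or "fail"

Start with a ball containing $[0,1]^Q$ and repeat the following steps. Output "fail" after a sufficiently large polynomial number of rounds.

(1) Let $\lambda$ be the current centre. If $\lambda\notin[0,1]^Q$, cut with a violated bound and start the next round.

(2) Call the covering procedure with $c=\lambda W$ and $T=\lambda(t\mathbf 1-f_0)$.

(3) If it returns a cover, search the blocks by Lemma 3.1. Output a flow with $g(x)\le t$ if one is found, and "no" otherwise.

(4) If it returns an obstruction $(A,B)$, apply Lemma 3.2 to $(Wa)_{a\in A}$ and $(Wa')_{a'\in B}$ to get $p$ and $p'$. Put $y=f_0+p+p'-t\mathbf 1$. If $y=0$, output "fail". Otherwise keep the half $\{\lambda':\lambda'y\ge\lambda y\}$ of the ellipsoid.

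**Theorem 3.3:** *Suppose that a covering procedure runs in time $\Phi K^\gamma\mathrm{poly}$, where $\gamma>0$ is fixed and $\Phi\ge1$ depends only on the instance. Then, for each fixed $\gamma'>\gamma$, MONF can be solved in time $2^{O(Q)}\Phi^{O(1)}(K^*)^{\gamma'}|I|^{O(1)}$.*

**Proof:** Write $S(\lambda)=\{x\in X:\lambda(f(x)-t\mathbf 1)\le0\}$. For $\lambda\ge0$ this set contains all flows with $g(x)\le t$. So the answers in Step (3) are correct.

We claim that the test does not fail if $K\ge K^*$ and $t\le g^*$. In this case a minimizer $\lambda^*$ of (1.2) has $|S(\lambda^*)|\le K$. The set

$$\Lambda=\{\lambda'\in(0,1)^Q:\ \lambda'(f(x)-t\mathbf 1)>0\ \text{ for all }x\in X\setminus S(\lambda^*)\}$$

is open, and it contains all positive vectors close enough to $\lambda^*/2$. Its closure is a full-dimensional polytope defined by inequalities of polynomial length. Its vertices therefore have polynomial length, and its volume is at least $2^{-|I|^{O(1)}}$. Every $\lambda'\in\Lambda$ has $|S(\lambda')|\le K$.

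In Step (4) we have $A+B\subseteq S(\lambda)$, so $\lambda y\le0$ by convexity. For $\lambda'\in\Lambda$ put

$$A'=\{a\in A:\lambda'Wa\le\lambda'p\},\qquad B'=\{a'\in B:\lambda'Wa'\le\lambda'p'\}.$$

By Lemma 3.2, $(A',B')$ is $K$-rich. If $\lambda'y\le0$, then $A'+B'\subseteq S(\lambda')$, which is impossible. Hence $\lambda'y>0\ge\lambda y$. So $y\ne0$, and no cut removes a point of $\Lambda$. The volume bound now forces Step (3) to occur within polynomially many rounds. This proves the claim.

For $K=1,2,4,\dots$ run a binary search on integers $t_0<t_1$. Start with a trivial strict lower bound $t_0$ on $g^*$ and the value $t_1$ of some flow. The answer "no" raises $t_0$, and the other two answers lower $t_1$. The search ends with $t_1=t_0+1\le g^*$. If a flow with $g(x)\le t_1$ is known, it is optimal and we stop. By the claim this happens at the latest when $K\ge K^*$.

The time bound follows from Lemmata 3.1 and 3.2 with $\gamma(1+\alpha)\le\gamma'$, since $\log K^*\le\log|X|=O(|I|)$. □

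This already deals with the choice of $\lambda$ in every network, even or not. Let $A$ consist of the $2^QK+1$ best flows, or of all flows if there are fewer. Then $(A,\{0\})$ is a cover or an obstruction, so Theorem 3.3 applies with $\gamma=1$ and $\Phi=2^Q$. It remains to obtain $\gamma<1$.

## 4 Solving MO Flow Problems with Bounded Capacities

A **rounding** of a vector is obtained by rounding each coordinate up or down. Let $\chi_v$ and $\chi_e$ denote unit vectors, and put

$$\Sigma=\{\beta_0+\chi_v-\chi_w:\ \beta_0\text{ a rounding of }b/2,\ v,w\text{ nodes}\}.$$

Then $|\Sigma|\le4^rn^2$, and $\beta\in\Sigma$ implies $b-\beta\in\Sigma$. A **half** of $x\in X$ is a rounding $a$ of $x/2$ with $\partial a\in\Sigma$. If $a$ is a half of $x$, so is $x-a$.

Counting will show only that one of two complementary halves has small rank. The next lemma makes both ranks small, at the price of one arc.

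**Lemma 4.1:** *Let some halves of $x\in X$ be called low, so that for each half $a$ at least one of $a$ and $x-a$ is low. Then*

$$x=a+\eta+a'$$

*with low halves $a,a'$, where $\eta$ is $0$ or some $\pm\chi_e$, and $a+\eta\ge0$.*

**Proof:** Consider the arcs with $x_e$ odd, ignoring their directions. A node has odd degree in this graph iff its supply is odd. Partition the graph into closed and open trails so that each odd node is the end of exactly one open trail and no other node is such an end.

Traverse the trails one after another, obtaining arcs $e_1,\dots,e_s$. Let $\delta_e=1$ on arcs traversed forwards, $\delta_e=-1$ on arcs traversed backwards, and $\delta_e=0$ elsewhere. Put

$$a_i=\frac{x-\delta}2+\sum_{j\le i}\delta_{e_j}\chi_{e_j},\qquad i=0,\dots,s.$$

Each $a_i$ is a rounding of $x/2$. If the sum consists of complete trails, $\partial a_i$ is a rounding of $b/2$. An incomplete trail adds a vector $\chi_v-\chi_w$. So all $a_i$ are halves, and $x-a_s=a_0$.

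Reversing all trails exchanges $a_0$ and $x-a_0$, so we may assume that $a_0$ is low. Then $x-a_s$ is low. Let $i$ be the first index for which $a'=x-a_i$ is low. If $i=0$, take $a=a_0$ and $\eta=0$. Otherwise $a=a_{i-1}$ is low, and we take $\eta=a_i-a_{i-1}$. □

Call $(\beta,\eta,\beta')$ **admissible** if $\beta,\beta'\in\Sigma$, $\eta$ is $0$ or some $\pm\chi_e$, and $\beta+\partial\eta+\beta'=b$. There are at most $(2m+1)|\Sigma|$ admissible triples. For any lists $L_\beta\subseteq X_\beta$, each of them gives a block

$$\big((L_\beta+\eta)\cap\mathbb Z^m_{\ge0},\ L_{\beta'}\big). \tag{4.1}$$

We use the following sumset inequality. It is due to Woodall (1977) and Hajela and Seymour (1985) for $U=2$, and to Bourgain et al. (2011) for larger $U$.

**Lemma 4.2:** *If $A,B\subseteq\{0,\dots,U/2\}^m$, then $|A+B|\ge(|A||B|)^{\tau_U}$.*

Fix a rational $\gamma\ge1/(2\tau_U)$ and put $N=2^Q(\lfloor K^\gamma\rfloor+1)$.

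**Covering Algorithm for Bounded Capacities**

- **Input:** $c,T,K$
- **Output:** a cover of $X(c,T)$ or an obstruction

(1) For $\beta\in\Sigma$, let $L_\beta$ consist of the $N$ cheapest vectors of $\{a\in X_\beta:a\le U/2\}$, or of all of them if there are fewer. Let $\theta_\beta$ be the largest cost in $L_\beta$ if $|L_\beta|=N$, and $\infty$ otherwise.

(2) If $\theta_\beta+\theta_{b-\beta}\le T$ for some $\beta$, output $(L_\beta,L_{b-\beta})$.

(3) Otherwise output the blocks (4.1).

**Proof of Theorem 1.2:** Flows can be ranked in polynomial time per flow (Hamacher and Hüsselmann (1993)). So the algorithm takes time $2^{O(Q+r)}K^\gamma\mathrm{poly}$.

In Step (2), any two subsets of relative size at least $2^{-Q}$ have more than $K^{2\gamma\tau_U}\ge K$ sums, by Lemma 4.2. The output is therefore an obstruction.

In Step (3), let $x\in X(c,T)$ and call a half $a$ low if $ca<\theta_{\partial a}$. Halves are at most $U/2$, so low halves are listed. Since Step (2) did not apply, the hypothesis of Lemma 4.1 holds. Hence $x$ lies in one of the blocks (4.1). Now apply Theorem 3.3. □

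## 5 Solving MO Flow Problems with Arbitrary Capacities

The exponent of Section 4 tends to 1 as $U$ grows, because long intervals have small sumsets. We will show that, for flows, this difficulty is confined to a few subnetworks with few cycles. In these we split flows by their binary digits instead.

For an arc set $F$, let $d(F)$ be the cyclomatic number of its underlying undirected graph. Put $d(x)=d(\operatorname{supp}x)$. The **type** of a vector $a\ge0$ is $(\min\{a_e,2\})_e$.

**Lemma 5.1:** *Let $a^0\in X_\beta$ be supported in $F$, and let $d=d(F)$.*

*a) The vectors of $X_\beta$ supported in $F$ are exactly the vectors $a^0+\varphi(s)$, where $s$ is an integer circulation with finite bounds $p\le s\le q$ in a multigraph with $\rho\le3d$ arcs. Here $\varphi:\mathbb Z^\rho\to\mathbb Z^m$ is linear and injective. These data can be computed in polynomial time.*

*b) These vectors have at most $2^{7d}$ types.*

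**Proof:** a) Circulations vanish on bridges. Delete the bridges of $F$ and then the isolated nodes, and suppress nodes of degree two. A component with cyclomatic number $d_i$ becomes either a single loop or a graph of minimum degree at least three. In the second case it has at most $3(d_i-1)$ edges. Orient the resulting $\rho\le3d$ edges.

Define $\varphi(s)$ to be $\pm s_j$ on the arcs represented by edge $j$, according to their direction, and zero on all other arcs. Both signs occur for each $j$, since the two arcs entering a new node are represented by the same edge. Nonnegativity of $a^0+\varphi(s)$ on these arcs is therefore equivalent to a condition $p_j\le s_j\le q_j$.

b) If $p_j+2\le s_j\le q_j-2$, all arcs represented by $j$ carry at least 2. So there are at most five patterns for each $j$, and $5^{3d}\le2^{7d}$. □

**Lemma 5.2:** *Given $c,T,K$, an arc set $F$ and a flow supported in $F$, one can compute in time $2^{Q+13d(F)}\sqrt K\,\mathrm{poly}$ either an obstruction or a cover of the flows of $X(c,T)$ supported in $F$.*

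**Proof:** Let $d=d(F)$. For $d=0$ there is only one such flow, so assume $d\ge1$. In Lemma 5.1 substitute $v=(s-p,q-s)$. The flows supported in $F$ become the vectors $x^1+\psi(v)$ with

$$Rv=\hat b,\qquad v\in\mathbb Z^{2\rho}_{\ge0}.$$

The system consists of flow conservation and the equations $v_j+v_{\rho+j}=q_j-p_j$. We drop zero rows. The matrix $R$ has at most $4\rho\le12d$ nonzero entries, all $\pm1$. The map $\psi$ is linear, and it is injective on each set on which $Rv$ is constant.

Choose $J\ge1$ minimal with $2^J>\max_j(q_j-p_j)$. For $0\le j\le J$ put

$$\begin{aligned}\mathrm{Lo}(j,\sigma)&=\{v\in\{0,\dots,2^j-1\}^{2\rho}:Rv=\sigma\},\\ \mathrm{Hi}(j,\sigma)&=\{v\in2^j\mathbb Z_{\ge0}^{2\rho}:Rv=\hat b-\sigma\}.\end{aligned}$$

Both sets can be nonempty only if $\sigma\equiv\hat b\pmod{2^j}$. If row $i$ has $n_i$ nonzero entries, $\sigma_i$ must also lie in a known interval of length $n_i(2^j-1)$. This leaves at most $n_i$ values. Since $n_i\le3^{n_i/3}$, at most $3^{4d}$ vectors $\sigma$ need be considered for each $j$.

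Both sets are, up to scaling, the solution sets of integer flow problems. List the $2^Q(\lfloor\sqrt K\rfloor+1)$ cheapest members of each with respect to $c\psi$, or all members if there are fewer.

All sums from $\mathrm{Lo}(j,\sigma)$ and $\mathrm{Hi}(j,\sigma)$ are distinct solutions. Suppose that both lists are full and that their most expensive members sum to a flow of cost at most $T$. Then their images under $x^1+\psi$ and $\psi$ form an obstruction, which we return.

Otherwise let $v$ represent a flow of cost at most $T$. Write $v=v^{\rm lo}_j+v^{\rm hi}_j$, where $v^{\rm lo}_j=v\bmod2^j$. For each $j$, at least one of the two parts is listed. Both $v_0^{\rm lo}=0$ and $v_J^{\rm hi}=0$ are listed, being the only members of their sets. For the first $j\ge1$ with $v_j^{\rm hi}$ listed, $v_{j-1}^{\rm lo}$ is therefore listed too, and

$$v=v_{j-1}^{\rm lo}+2^{j-1}z+v_j^{\rm hi},\qquad z\in\{0,1\}^{2\rho}.$$

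For all $j,\sigma,z$, pair the list of $\mathrm{Lo}(j-1,\sigma)$, shifted by $2^{j-1}z$, with the list of $\mathrm{Hi}(j,\sigma+2^{j-1}Rz)$ whenever the latter was computed. The images of these pairs form a cover. It has at most $J\,3^{4d}2^{6d}\le J\,2^{13d}$ blocks. □

The next lemma replaces Lemma 4.2 and does not depend on the capacities. The estimates leading to (5.2) are standard entropy sumset calculus (Tao (2010)). That small doubling forces small entropy modulo 2 was shown by Green et al. (2023). The remaining steps use the structure of flows.

**Lemma 5.3:** *Let $(A,B)$ be a block of nonnegative vectors which is not $K$-rich. Let $|A|=|B|=N_0\ge1$ and $\Delta=\log(K/N_0)$.*

*a) The average of $d(a+a')$ over $a\in A$, $a'\in B$ is at most $5\Delta$.*

*b) If $A$ has at most $M$ members of each type, then $\log(K/M)\le37\Delta$.*

**Proof:** Let $A+B\subseteq X(c',T')$ with $|X(c',T')|\le K$. Let $Y,Y_1$ be uniform on $A$ and $Y'$ uniform on $B$, all independent. Put $Z=Y+Y'$ and $n_0=\log N_0$. Then the Shannon entropy satisfies $H(Z)\le\log K=n_0+\Delta$.

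a) If $V_0$ is a function of $V_1$ and also a function of $V_2$, submodularity gives

$$H(V_0)\le H(V_1)+H(V_2)-H(V_1,V_2). \tag{5.1}$$

We apply this three times.

- The pairs $(Y,Y_1)$ and $(Y+Y',Y_1+Y')$ each determine $Y-Y_1$, and together they determine $Y,Y_1,Y'$. Hence $H(Y-Y_1)\le n_0+2\Delta$.
- The pairs $(Y,Y_1+Y')$ and $(Y_1,Y+Y')$ each determine $Y+Y_1+Y'$, and together they determine $Y,Y_1,Y'$. Hence $H(Y+Y_1)\le H(Y+Y_1+Y')\le n_0+2\Delta$.
- The vectors $Y+Y_1$ and $Y-Y_1$ agree modulo 2, and together they determine $Y,Y_1$.

The third application gives

$$H(Y\bmod2)\le H((Y+Y_1)\bmod2)\le4\Delta. \tag{5.2}$$

For each arc set $\pi$ with all degrees even, fix a circulation $\delta(\pi)\in\{0,\pm1\}^m$ with support $\pi$. Choose its sign so that $c'\delta(\pi)\le0$. Given $Y,Y'$, draw $\pi$ uniformly from the $2^{d(Z)}$ such subsets of $\operatorname{supp}Z$. Then $\tilde Z=Z+\delta(\pi)$ is nonnegative and belongs to $X(c',T')$.

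From $\tilde Z$, $Y'$ and $Y\bmod2$ we recover $\pi$ by parity, and then $Y$. Therefore

$$n_0+\mathbb E\,d(Z)=H(Y,\pi\mid Y')\le H(\tilde Z)+H(Y\bmod2)\le n_0+5\Delta.$$

b) All members of $A$ have the same net outflows, and $\operatorname{supp}Y\subseteq\operatorname{supp}Z$. By Lemma 5.1 b), at most $2^{7d(Z)}M$ values of $Y$ are possible when $Z$ is given. Thus

$$2\log K-2\Delta=H(Y,Y')=H(Z)+H(Y\mid Z)\le\log K+35\Delta+\log M.\qquad\square$$

To use part b), we must be able to rank while skipping the surplus members of each type.

**Lemma 5.4:** *Given $\beta,c,N,M$, one can compute a list $L_\beta\subseteq X_\beta$ of at most $N$ vectors with the properties below, in time $N$ times a polynomial in the length of these data and $|I|$. Let $\theta_\beta$ be the largest cost in $L_\beta$ if $|L_\beta|=N$, and $\infty$ otherwise.*

*a) $L_\beta$ has at most $M$ members of each type.*

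*b) If $a\in X_\beta\setminus L_\beta$ and $ca<\theta_\beta$, then $L_\beta$ has $M$ members of the type of $a$ which cost at most $ca$.*

**Proof:** Consider a partition tree of $X_\beta$. Its first $m$ levels distinguish $a_e=0$, $a_e=1$ and $a_e\ge2$. Its further levels bisect the ranges of the variables. The depth is polynomial, and each tree node is a minimum cost flow problem.

Keep a queue of feasible tree nodes ordered by optimal cost, starting with the root if it is feasible. Repeatedly remove the cheapest node. If it has depth at least $m$ and $M$ vectors of its type are already listed, discard it. Otherwise list one of its optimal vectors $a$, and insert the feasible nodes branching off the path from this node to the leaf $a$. Stop when $N$ vectors are listed or the queue is empty.

Each listed vector causes polynomially many insertions, which gives the time bound. Vectors are listed in order of cost. A queued node of depth less than $m$ is a union of complete types with no listed member, so a) holds. A vector as in b) cannot belong to a node which is still queued. Its node was therefore discarded, and this gives b). □

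We can now state the algorithm. Let $k$ be the least power of 2 with $k\ge2^Q$ and $k^{6000}\ge K$. An obstruction for a larger $K$ is also one for a smaller $K$, so we may put

$$K=k^{6000},\qquad N=2^Qk^{5999},\qquad M=k^{5962}.$$

An arc set $F$ is **crowded** for $\beta$ if at least $M$ members of $L_\beta$ have support exactly $F$. In this case $C(\beta,F)$ denotes the $M$ cheapest of them.

**Covering Algorithm for Arbitrary Capacities**

- **Input:** $c,T,K$
- **Output:** a cover of $X(c,T)$ or an obstruction

(1) Compute $L_\beta$ and $\theta_\beta$ for all $\beta\in\Sigma$ by Lemma 5.4.

(2) If $\theta_\beta+\theta_{b-\beta}\le T$ for some $\beta$, output $(L_\beta,L_{b-\beta})$ and stop.

(3) Collect the blocks (4.1).

(4) For each admissible $(\beta,\eta,\beta')$, each $F$ crowded for $\beta$ and each $F'$ crowded for $\beta'$, consider

$$A=C(\beta,F)+\eta,\qquad B=C(\beta',F'),\qquad F''=F\cup F'\cup\operatorname{supp}\eta.$$

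If all members of $A$ are nonnegative and $\max_{a\in A}ca+\max_{a'\in B}ca'\le T$, proceed as follows.

  a) If $d(F'')>196\log k$, output $(A,B)$ and stop.

  b) Otherwise apply Lemma 5.2 to $F''$ and any flow of $A+B$. If it returns an obstruction, output it and stop. If not, collect its blocks.

(5) Output the collected blocks.

**Theorem 5.5:** *This is a covering procedure. In terms of the original input $K$, it runs in time $2^{O(Q+r)}K^{1-1/6000}\,\mathrm{poly}$.*

**Proof:**

*Obstructions.* A block is $K$-rich if one of its sub-blocks is. In Step (2), subsets of relative size at least $2^{-Q}$ contain subsets of size $N_0=k^{5999}$. For these, $\Delta=\log k$ and $\log(K/M)=38\Delta$. They form a $K$-rich block by Lemma 5.3 b).

In Step (4a) we can take $N_0=k^{5961}\le2^{-Q}M$, so that $\Delta=39\log k$. Every flow of $A+B$ is positive on $F''\setminus\operatorname{supp}\eta$. The cyclomatic number of its support is thus at least $d(F'')-1>195\log k=5\Delta$. Lemma 5.3 a) gives richness. In both steps all sums cost at most $T$, so both outputs are obstructions.

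*Cover.* Suppose that Step (5) is reached, and let $x\in X(c,T)$. Call a vector $a\in X_\beta$ low if $ca<\theta_\beta$. Since Step (2) did not apply, Lemma 4.1 gives $x=a+\eta+a'$ with low halves $a,a'$. If both are listed, Step (3) covers $x$.

Otherwise let $y$ be one of $a,a'$ which is not listed, and let $y'$ be the other. By Lemma 5.4 b), there are $M$ listed vectors $z$ of the type of $y$ with $\partial z=\partial y$ and $cz\le cy$. For each of them put

$$z'=z+y'-y.$$

Both $y$ and $y'$ are roundings of $x/2$, so they differ by at most 1 on every arc. If $y_e\le1$, then $z_e=y_e$ and hence $z'_e=y'_e$. If $y_e\ge2$, then $z'_e\ge1$ and $y'_e\ge1$.

The $z'$ are therefore $M$ distinct vectors of $X_{\partial y'}$ with the support of $y'$ and cost at most $cy'$. In particular they are low. Either all of them are listed, or Lemma 5.4 b) applies to one of them. In both cases $L_{\partial y'}$ has $M$ members with this support and cost at most $cy'$.

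So $F=\operatorname{supp}a$ is crowded for $\beta=\partial a$, and $F'=\operatorname{supp}a'$ is crowded for $\beta'=\partial a'$. The members of $C(\beta,F)$ cost at most $ca$, and those of $C(\beta',F')$ cost at most $ca'$. Since $a+\eta\ge0$, all members of $C(\beta,F)+\eta$ are nonnegative. The test in Step (4) is thus passed. As $\operatorname{supp}x\subseteq F''$, Step (4b) covers $x$.

*Time.* Steps (1) to (3) take time $2^{O(Q+r)}k^{5999}\mathrm{poly}$. Within this bound we also determine all sets $C(\beta,F)$ and their largest costs. Each test in Step (4) then takes polynomial time, because nonnegativity of $A$ depends only on $F$ and $\eta$.

An admissible triple has at most $(N/M)^2=4^Qk^{74}$ pairs $(F,F')$. A call of Lemma 5.2 takes time $2^Qk^{13\cdot196+3000}\mathrm{poly}$. So the tests and calls of Step (4) take time $2^{O(Q+r)}k^{5622}\mathrm{poly}$. For the original $K$ we have $k\le\max\{2^Q,2K^{1/6000}\}$, and the bound follows. □

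Since $1/6000>10^{-4}$, Theorems 3.3 and 5.5 prove Theorem 1.1.

## 6 Literature

Bourgain, J., Dilworth, S., Ford, K., Konyagin, S. and Kutzarova, D.: "Explicit Constructions of RIP Matrices and Related Problems", Duke Mathematical Journal 159 (2011), 145-185.

Chan, T.M.: "All-Pairs Shortest Paths with Real Weights in $O(n^3/\log n)$ Time", Algorithmica 50 (2008), 236-243.

Drezner, Z. and Nof, S.Y.: "On Optimizing Bin Picking and Insertion Plans for Assembly Robots", IIE Transactions 16 (1984), 262-270.

Eppstein, D.: "$k$-Best Enumeration", arXiv:1412.5075 (2014).

Green, B., Manners, F. and Tao, T.: "Sumsets and Entropy Revisited", arXiv:2306.13403 (2023).

Grötschel, M., Lovász, L. and Schrijver, A.: "Geometric Algorithms and Combinatorial Optimization", Springer (1988).

Hajela, D. and Seymour, P.: "Counting Points in Hypercubes and Convolution Measure Algebras", Combinatorica 5 (1985), 205-214.

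Hamacher, H.W.: "A Note on K Best Network Flows", Annals of Operations Research 57 (1995), 65-72.

Hamacher, H.W. and Hüsselmann, C.: "Ranking Approach to Max-Ordering Combinatorial Optimization and Network Flows", Preprint 246, Fachbereich Mathematik, Universität Kaiserslautern (1993).

Horowitz, E. and Sahni, S.: "Computing Partitions with Applications to the Knapsack Problem", Journal of the ACM 21 (1974), 277-292.

Impagliazzo, R., Lovett, S., Paturi, R. and Schneider, S.: "0-1 Integer Linear Programming with a Linear Number of Constraints", arXiv:1401.5512 (2014).

Impagliazzo, R., Paturi, R. and Zane, F.: "Which Problems Have Strongly Exponential Complexity?", Journal of Computer and System Sciences 63 (2001), 512-530.

Jansen, K. and Rohwedder, L.: "On Integer Programming, Discrepancy, and Convolution", Mathematics of Operations Research 48 (2023).

Könen, D., Schmidt, D. and Spisla, C.: "Finding All Minimum Cost Flows and a Faster Algorithm for the K Best Flow Problem", arXiv:2105.10225 (2022).

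Mulzer, W. and Werner, D.: "Approximating Tverberg Points in Linear Time for Any Fixed Dimension", Discrete & Computational Geometry 50 (2013), 520-535.

OpenAI: "Subset Sum in Time $O(2^{0.49n})$", preprint, github.com/openai/math (2026).

Tao, T.: "Sumset and Inverse Sumset Theory for Shannon Entropy", Combinatorics, Probability and Computing 19 (2010), 603-639.

Woodall, D.R.: "A Theorem on Cubes", Mathematika 24 (1977), 60-62.
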